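# Escaping Latent Traps by Forgetting: A Capacity Law for Episodic Kernel Repulsion

Claude

*Autonomous unpublished manuscript*

## Abstract

Episodic Kernel Repulsion (EKR) steers a planner away from a novelty-gated, first-in-first-out memory of visited states. Its escape guarantee favours a memory large enough to hold the trap. We ask which capacity $M$ is best when the exit is $R$ steps away and candidates are sampled. For nearest-neighbour repulsion in a dead-end corridor, we prove that the escape time satisfies
$$\ln\mathbb E\tau_M=\kappa_0M+\kappa_1(R-M)+o(R),\qquad 1\ll M\le R,$$
with explicit $\kappa_0>\kappa_1>0$. Here $\kappa_0$ is the rate of the planner without memory. Escape therefore slows exponentially with capacity, and perfect memory has the same exponent as no memory. The latter conclusion extends to traps of arbitrary geometry up to width $c\ln R$, and this order of width is optimal. Under goal-biased sampling it also holds in wide rooms of every dimension, where two entries are exponentially faster than unlimited memory.

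## 1 Introduction

A planner that minimises latent distance to a goal stalls wherever progress first requires moving away. Zhao et al. (2026) address these *latent traps* with EKR, which stores visited latents and penalises candidates that end near them. A novelty gate refuses states that are already represented, and a full memory drops its oldest entry.

Their analysis favours a large memory. Suppose the capacity is at least the packing number of the trap, and a sufficiently cheap exit is among the candidates at every step. Then the sojourn is at most that packing number. Yet on their FourRoom benchmark, four entries give 62.7% success, against 66.7% with 128 entries and 41.3% with none. This suggests a question: *how does the escape time depend on capacity when the exit is many steps away?*

We find that it can grow exponentially. Repulsion drives the agent outwards when the state behind it is stored and the state ahead is not. A sampling error turns the agent back, and it descends along its own trail. If the trail has been forgotten, the agent can climb again with the same help. If it is still stored, all candidates carry the same penalty. The gate then admits nothing, so nothing is evicted, and the agent must climb unaided.

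**Contributions.**

- **Capacity law.** We determine the escape exponent in a corridor as a function of capacity. Every optimal capacity is $O(\ln R)$ (Theorem A.6).
- **General traps.** In traps of bounded width, perfect memory changes the escape time by at most a polynomial factor, at any repulsion strength (Theorem A.2).
- **Tightness.** The exponent remains unchanged up to width $c\ln R$. Some traps of width $C\ln R$ are left in nearly linear time (Proposition A.3).
- **Open rooms.** With goal-biased sampling, the polynomial bound holds in rooms of any width and dimension, while capacity two gives an exponential speed-up (Theorem A.8).

## 2 Related Work

**Self-interacting walks.** Without eviction, our corridor process is the "maximum acts differently" walk of Collevecchio, Holmes and Kious (2018). The constant $\kappa_1$ comes from their Lemma 2.3, which also readily gives the corridor case $M\ge R$. Their formula does not cover eviction, which makes old states new again, or graphs with cycles. Agliari et al. (2012) find that a field prevails over self-attraction in one dimension. In high dimensions, Holmes (2012) shows that excitation at new sites can overcome an opposing drift, so the outcome in wide traps is not automatic.

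**Benefits of forgetting.** Finite memory is basic to tabu search (Glover, 1989). Campos et al. (2019) and Colombani et al. (2023) report optimal finite memories for coverage by self-avoiding walks. Fackeldey and Schütte (2026) show that excess memory can slow generative selection. We know of no earlier formula for an escape exponent in terms of capacity.

**Exit times with repulsion.** Chaudru de Raynal et al. (2021) prove that mean-field repulsion can lower the exit exponent of a diffusion. There the repulsive force persists, whereas gated nearest-neighbour repulsion becomes constant on a stored region.

**Techniques.** We use the monotonicity of one-dimensional walks in their stacks of moves (Zerner, 2005; Holmes and Salisbury, 2012) and the crossing recursion of Kesten, Kozlov and Spitzer (1975). The eviction count and the amortised potential follow ideas from the analysis of paging (Sleator and Tarjan, 1985).

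## 3 Setting

### 3.1 Problem formulation

We identify finitely many states with their latents, which are at least distance 1 apart. Each state has a *level* $h(x)\in\{0,\dots,R\}$, where $R\ge2$. The trap is $\mathcal U=\{h<R\}$, and $n=|\mathcal U|$.

At state $x$, the planner draws a nonempty list of candidate successors from a law depending only on $x$. Candidates differ from $x$ by at most one level, and predictions are exact. The agent moves to the first minimiser of
$$\mathcal C_{\rm EKR}(y)=\mathcal C_0(y)+\lambda c_{\rm ref}\,\rho_K(y),\qquad \mathcal C_0(y)=\|y-z_g\|^2 .$$
Here $c_{\rm ref}$ is the mean base cost of the candidates, and $\rho_K(y)$ averages $e^{-\|y-m\|^2/2\sigma^2}$ over the $K$ stored states $m$ nearest to $y$, or over all of them if there are fewer. The bandwidth $\sigma\in(0,\bar\sigma]$ may depend on the history and on the list. We take $K=1$, as Zhao et al. do on their Cube benchmark, except in Proposition A.7.

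The gate admits a state exactly when it is not already stored. The adaptive gate of EKR acts this way whenever its threshold is below 1. We call an admission a *write*. A write to a full memory of capacity $M$ evicts the oldest entry. The current state is always stored.

Unless stated otherwise, the agent starts at level 0 with only its starting state stored. Its escape time $\tau=\tau_M$ is the first time at level $R$. The *baseline* uses $\lambda=0$, and $T_{\rm base}$ is its largest expected escape time over starting states.

### 3.2 Corridors and rooms

**Corridor.** The states are $0,\dots,R$ on a line, with $h(x)=x$ and $z_g=-L$. At 0 the only candidate is 1. Elsewhere the candidates are among $x\pm1$. The upward move is proposed with probability $p$, and is the only move proposed with probability $q$. We assume $0<q<p<1$ and $q<1/2$. Sampling $N\ge2$ uniform moves gives $q=1-p=2^{-N}$.

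**Room.** The states are $\{0,\dots,R\}\times\{1,\dots,W\}^{d-1}$, where $d\ge2$ and $h$ is the first coordinate. The goal is $(-L,u)$, with $u\in[1,W]^{d-1}$ and $L\ge W$. Thus moving down is cheaper than moving sideways, which is cheaper than moving up.

The $2d$ unit moves are proposed independently. The downward move is omitted with probability $\eta$, the upward move with probability $\varepsilon$, and each lateral move with probability $\mu$, all in $(0,1)$. A move into a wall, or an empty draw, proposes the current state. We assume
$$\mu\le 1/3,\qquad \eta\le\varepsilon/25.\tag{1}$$
For example, draw a Poisson number of moves, with equal positive probabilities for the lateral directions. If down is more likely than up by any fixed amount, (1) holds for every sufficiently large mean budget.

**Strong repulsion.** In both geometries, candidate base costs differ by at most $4(L+h)$, while $c_{\rm ref}\ge(L+h-1)^2$. Fix any $\lambda>0$ and take $L\ge2$ large enough that
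$$\frac{4L}{(L-1)^2}<\frac{\lambda}{K}\big(1-e^{-1/2\bar\sigma^2}\big).\tag{2}$$
For $K=1$, stored candidates have $\rho_1=1$ and unstored candidates have $\rho_1=e^{-1/2\sigma^2}$. Selection therefore follows a simple rule:

> **(S)** Choose the cheapest unstored candidate if there is one, and otherwise the cheapest candidate.

In particular, the repulsion is never too weak. If both corridor moves were always proposed, any $M\ge2$ would give escape in $R$ steps.

## 4 Main results

### 4.1 Escape time versus capacity

For the corridor, put
$$\gamma_0=\frac q{1-q},\qquad \gamma_1=\frac{p}{1-(1-p)\gamma_0},\qquad \kappa_i=\ln\frac1{\gamma_i}.$$
Then $\gamma_0<\gamma_1<1$, and gambler's ruin gives $T_{\rm base}\asymp e^{\kappa_0R}$. Theorem A.6 states that, uniformly over $2\le M\le R$,
$$\ln\mathbb E\tau_M=\kappa_0M+\kappa_1(R-M)+O\big(\ln R+Re^{-cM}\big).\tag{3}$$
The agent pays the memoryless rate on as much of the corridor as its memory can hold. The difference is large: four uniform samples give $\kappa_0\approx2.71$ and $\kappa_1\approx0.060$. More uniform samples raise $\kappa_0$ and lower $\kappa_1$.

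### 4.2 Beyond the corridor

Suppose $M\ge n$. For traps of bounded width with a uniform pull towards the bottom, and for all rooms satisfying (1), we prove
$$\mathbb E\tau\le(n+1)T_{\rm base},\qquad \Pr\big[\tau\le n^{-A}T_{\rm base}\big]\le 2/n,\tag{4}$$
with $A$ independent of $n$. In a room, by contrast, $\mathbb E\tau_2\le CR\,24^{-R}T_{\rm base}$.

## 5 Limitations

**Idealised planning.** We treat discrete states, exact predictions and selection among sampled candidates. For $K>1$ we prove an exponential advantage for forgetting in the corridor, but not the full law (3).

**Remaining regimes.** Unbiased sampling in wide rooms is open. The error term in (3) does not rank bounded capacities.

**Long traps.** The effect requires traps long enough for sampling errors to interrupt a climb. The FourRoom episodes reported by Zhao et al. add at most 22 entries, and our results do not predict that a smaller memory would improve those runs.

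## 6 Conclusion

A gated memory supplies no direction in a region that it has completely stored. In long corridors and rooms, this returns the escape exponent to its memoryless value. Eviction lets the same states assist repeated attempts, so capacity is a parameter of the search as well as a storage limit.

## A Theoretical analysis

Constants $c,C>0$ may change from line to line. They never depend on $R$, $M$ or the width of the trap.

### A.1 Motion between writes

Call the agent *charged* if it is at a positive level and has made a write since it last left level 0, counting the step that left. Let $\xi_r$ be the first time it is uncharged at level $r$. Let $\pi_r$ be the largest probability that the baseline, started at level 0, reaches level $r$ before it is next at level 0.

**Lemma A.1 (Comparison with the baseline).** *The following hold for any initial memory containing the starting state.*

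*(a) If EKR selects a stored state, the baseline selects the same state from the same list.*

*(b) A written state is evicted only once $M$ other distinct states have been written after it. Hence, while the agent stays in a set of at most $M$ states, each is written at most once.*

*(c) If $M\ge n$, then $\mathbb E\tau\le(n+1)T_{\rm base}$.*

*(d) For $1\le r<R$, we have $\Pr[\tau\le t]\le\Pr[\tau<\xi_r]+t\pi_r$.*

*Proof.* A stored candidate has the largest possible penalty. If it is the first minimiser with penalties, it is also the first minimiser without them. This gives (a). Part (b) is the eviction rule.

For (c), start a baseline copy at time 0 and after each write, using the same lists. By (a), it follows the agent until the next write. The expected time until that write or escape is thus at most $T_{\rm base}$. By (b), there are at most $n+1$ such stretches.

For (d), the event $\xi_r\le t$ requires a write-free passage from level 0 to level $r$, with no return to level 0, beginning at one of at most $t$ times. By (a), each has probability at most $\pi_r$. ∎

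### A.2 Traps of small width

Consider any trap satisfying the following, for constants $\delta,B,b>0$.

**(B1)** Level 0 consists of one state $o$, and each level has at most $w$ states. At every state of $\mathcal U$, all candidates lie one level higher with probability at least $\delta$. Except at $o$, all lie one level lower with probability at least $\delta$.

**(B2)** From any state of positive level, the baseline gains $k\ge0$ levels before reaching $o$ with probability at most $Be^{-bk}$.

**Theorem A.2 (Perfect memory in narrow traps).** *Assume (B1)–(B2) and $M\ge n$. For every $\lambda\ge0$ and every initial memory containing $o$, the bounds (4) hold with $A=e^{Cw}$, where $C=C(\delta,B,b)$. If $w\le c\ln R$ for a sufficiently small $c$, then $\ln\tau/\ln T_{\rm base}\to1$ in probability as $R\to\infty$.*

*Proof.* The upper bound is Lemma A.1(c). Fix $k$ with $Be^{-bk}\le1/2$.

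*Every level can end a climb.* We claim that from level $r\in[1,R-1]$, given any past, the agent reaches $o$ before level $r+1$ with probability at least $c_w=e^{-Cw}$.

Define a modified law $Q$, stopped at $o$. At each visit to level $r$, condition the next $\min(k,r)$ lists to lie one level lower. Under $Q$, level $r+1$ is never reached. Let $V$ count the visits to level $r$. By (B1), $o$ is reached almost surely and $\mathbb E_QV<\infty$.

Each return to level $r$ completes a write-free climb, possibly of length zero. This climb starts at the end of a forced descent or at a later write. By Lemma A.1(a) and (B2), such a climb from level $r-i$ has probability at most $Be^{-bi}$. At most $w$ writes occur at each level. Therefore
$$\mathbb E_QV\le1+\tfrac12\mathbb E_QV+w\sum_{i\ge0}Be^{-bi},$$
and $\mathbb E_QV\le Cw$.

Every stopped sequence of lists possible under $Q$ has true probability at least $\delta^{kV}$ times its $Q$-probability. Jensen's inequality gives $\mathbb E_Q\delta^{kV}\ge e^{-Cw}$, proving the claim.

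*Counting attempts.* Put $\ell=\lceil2\ln n/c_w\rceil$, and first suppose $\ell<R$. On $\{\tau<\xi_{R-\ell}\}$, some write at a level in $[1,R-\ell]$ is followed by escape before a return to $o$. Apply the claim at successive levels and sum over at most $n$ writes:
$$\Pr[\tau<\xi_{R-\ell}]\le n(1-c_w)^\ell\le1/n.$$

*Comparing times.* From a positive level, the baseline reaches $o$ without revisiting that level with probability at least $\delta^k/2$. Its expected time to reach $o$ or escape is thus at most $CR$, so $T_{\rm base}\le CR/\pi_R$. Also $\pi_R\ge\delta^\ell\pi_{R-\ell}$ by (B1). Lemma A.1(d) yields
$$\Pr[\tau\le t]\le\frac1n+\frac{CR\,\delta^{-\ell}\,t}{T_{\rm base}}.$$
Since $R\le n$, this proves (4). If $\ell\ge R$, then $T_{\rm base}\le CR\delta^{-\ell}<n^A$ for a suitable $A=e^{Cw}$, and the lower bound is trivial.

Finally, (B2) gives $T_{\rm base}\ge1/\pi_R\ge ce^{bR}$. When $w\le c\ln R$, we have $A\ln n=o(R)$. The last assertion follows from (4) and Markov's inequality. ∎

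**Proposition A.3 (Tightness).** *For every $\lambda>0$, there are traps satisfying (B1)–(B2) with absolute constants and $w=O(\ln R)$ such that $\Pr[\tau_M\le R\ln R]\to1$, uniformly over $M\ge2$.*

*Proof.* Let $q=1/100$ and $R=5J+1$. Give each positive level $w$ states, one per *lane*. Group levels $5i+1,\dots,5i+5$ into block $i$, and regard $o$ as block $-1$. A move up or down keeps its lane within a block. A move into another block $i\ge0$ has a uniformly random lane. The list contains only the upward move with probability $q$, only the downward move with probability $q$, and otherwise both. At $o$, only the upward move is available.

Choose $f$ so that $f(r+1)-f(r-1)$ equals $-1$ at the first and last levels of a block, and $+1$ at the other three. Give state $x$ the latent $e_x/\sqrt2$, with the $e_x$ orthonormal. Give $z_g$ the coordinate $-f(h(x))/\sqrt2$ along $e_x$, and a large coordinate in one further direction. Then $\mathcal C_0=f\circ h+\text{const}$, and (S) holds.

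The baseline level is a birth–death chain. Its upward probability is $1-q$ at two levels per block and $q$ at the other three. Thus (B1) holds with $\delta=q$, and gambler's ruin gives (B2).

Call an entry into a block *fresh* if its lane in that block has never been entered. Entries to $o$ count as fresh. As long as every block has had at most $q^2w$ entries, two estimates hold.

1. The next entry fails to be fresh with probability at most $q$. At any step where leaving the block is possible, leaving has probability at least $q$, while entering a used lane has probability at most $q^2$.
2. After a fresh entry, the next entry is upward with probability at least $1-5q$. If the agent came from below, (S) selects all five upward moves whenever they are proposed. If it came from above, (S) selects the upward move whenever it is proposed in an unused lane.

Hence, given the past at an entry, the second and third following entries are both upward with probability at least $1-12q$. The expected gain in block index over three entries is at least $0.88-3(0.12)>1/2$.

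Let $Y_k$ be the block index after $k$ entries. Continue it by steps of $+1$ once the agent escapes or some block has had $\lfloor q^2w\rfloor$ entries. The drift estimate holds for $Y$ at all times. By Azuma–Hoeffding and a union bound, with probability tending to one,
$$Y_{k'}-Y_k>(k'-k)/10\quad\text{whenever }0\le k<k'\le3R\text{ and }k'-k\ge C\ln R.$$
On this event, $Y_{3R}>J$, and no value is taken more than $C\ln R+1$ times by then. Take $w$ to be a sufficiently large multiple of $\ln R$. The entry limit is then not reached, and the agent escapes within $3R$ entries. The expected time between entries is at most $5q^{-5}$, so Markov's inequality completes the proof. ∎

### A.3 The capacity law

In the corridor, a step from $x\ge1$ goes up with probability $p$ if $x-1$ is stored and $x+1$ is not. We call such a step *pushed*. Every other step from $x\ge1$ is *plain* and goes up with probability $q$.

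Suppose steps from $y$ are pushed and those from $y-k+1,\dots,y-1$ are plain. Starting at $y$, the probability of reaching $y+1$ before $y-k$ is
$$\phi_k=\frac p{1-(1-p)g_k},\qquad g_k=\gamma_0\frac{1-\gamma_0^{k-1}}{1-\gamma_0^k}.$$
This follows by conditioning on the first step, since $g_k$ is the gambler's-ruin probability of returning from $y-1$ to $y$ before $y-k$ (Collevecchio et al., 2018, Lemma 2.3). As $\gamma_0-\gamma_0^k\le g_k\le\gamma_0$,
$$\gamma_1e^{-C\gamma_0^k}\le\phi_k\le\gamma_1.\tag{5}$$

Evictions make pushes available at complicated times. We first show that this timing cannot improve the climbing rate. A *one-push walk* is a walk on $\mathbb Z$ whose past determines whether each step is plain or pushed, subject to one restriction. After a pushed step from a site has gone up, all later steps from that site are plain.

**Lemma A.4 (Saving pushes does not help).** *In a one-push walk $X$, the expected number of visits to any site is at most $C$, and*
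$$\Pr\big[\sup_tX_t\ge X_0+k\big]\le C\gamma_1^k.$$

*Proof.* Up to a fixed time, let $u_y$ and $d_y$ be the expected numbers of upward and downward steps from $y$. At most one upward step is pushed, so
$$u_y\le1+\gamma_0d_y,\qquad d_y\le u_{y-1}+1.$$
Since $u_y=0$ far below $X_0$, induction bounds both by a constant independent of the time horizon. This proves the first claim.

Now consider maximising the probability of hitting $k$ before 0. The state consists of the position and the set of sites where pushing is still allowed. We show that the greedy policy, which pushes whenever allowed, is optimal.

Let $S^y(i)$ count the downward steps from $y$ before its $i$th upward step, with $S^y(0)=0$. Under the greedy policy, these sequences can be sampled independently across sites. Start at $x\in[1,k-1]$, reflect at 0, and stop at $k$. The numbers $D_y$ of downward steps satisfy
$$D_k=0,\qquad D_y=S^y\big(D_{y+1}+\mathbf 1_{\{y\ge x\}}\big)\quad(1\le y<k).$$
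Success means $D_1=0$. Its indicator is therefore nonincreasing in every $S^y(i)$.

Suppose pushing is allowed at $x$, but we take one plain step and then act greedily. This changes only the first two increments of $S^x$. On the event $S^x(2)=s$, the greedy policy gives $S^x(1)=0,\dots,s$ the probabilities
$$v_i=pq(1-p)^i(1-q)^{s-i},\qquad v_0\ge v_1\ge\dots\ge v_s.$$
The modified policy gives them the probabilities $v_s,v_0,\dots,v_{s-1}$. The totals agree, and no partial sum of the second list exceeds the corresponding sum of the first. We can thus couple the policies with the same $S^x(i)$ for $i\ge2$, and with $S^x(1)$ at least as large under the modified one. The modification cannot help.

Consequently, the greedy success probability, evaluated at the current state, is a bounded supermartingale under every policy. Optional stopping proves optimality. From site 1, with all pushes allowed, the optimum is $\prod_{y=1}^{k-1}\phi_y\le\gamma_1^{k-1}$.

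Each upward step from $X_0$ therefore leads to $X_0+k$ before a return to $X_0$ with probability at most $\gamma_1^{k-1}$. The expected number of these steps is bounded. ∎

**Lemma A.5 (Climbing with eviction).** *For sufficiently large $M$, start the corridor process at any $x\ge1$ with any memory containing $x$. It reaches $R$ before 0 with probability at most $C\exp[-(\kappa_1-e^{-cM})(R-x)]$. Its expected time to reach $\{0,R\}$ is at most $CR^2$.*

*Proof.* Put $\ell=\lfloor M/2\rfloor$ and divide the trajectory into rounds. A round ends at 0, at $R$, or when the agent is $\ell$ below its maximum in that round.

Suppose a pushed step writes $y+1$, and the agent later takes another step from $y$ in the same round. In between, it has stayed in $(y+1-\ell,y+\ell)$, which has fewer than $M$ states. By Lemma A.1(b), $y+1$ is still stored, so the later step is plain. Each round is thus a stopped one-push walk.

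By Lemma A.4, a round has expected length at most $CR$, and its maximal gain $G$ satisfies $\Pr[G\ge k]\le C\gamma_1^k$. Set $\omega=e^{-\kappa_1\ell/4}$ and $\vartheta=\kappa_1-\omega$. For large $M$, we have $\vartheta\ge\kappa_1/2$ and
$$\mathbb Ee^{\vartheta(G-\ell)}\le C\omega^{-1}e^{-\vartheta\ell}\le C\omega\le\tfrac12.$$
All these bounds hold conditionally on earlier rounds.

Let $x_i$ be the start of round $i\ge0$, and interpret $e^{\vartheta x_i}$ as zero if that round does not occur. Then $\mathbb Ee^{\vartheta x_i}\le2^{-i}e^{\vartheta x}$. Round $i$ reaches $R$ with conditional probability at most $Ce^{-\vartheta(R-x_i)}$, and summing proves the first claim. Also, round $i$ occurs with probability at most $2^{-i}e^{\vartheta R}$. The expected number of rounds is therefore at most $CR$. ∎

**Theorem A.6 (Capacity law).** *In the corridor, (3) holds uniformly over $2\le M\le R$. Every capacity minimising $\mathbb E\tau_M$ is $O(\ln R)$.*

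*Proof.* We always have $1\le\mathbb E\tau_M\le Rq^{-R}$. The error term thus covers bounded $M$, and we may assume that Lemma A.5 applies.

*Lower bound.* Divide the trajectory into cycles. Each goes from 0 to $M$ and then continues until 0 or $R$. Apply Theorem A.2 to the corridor of length $M$, which has $w=1$ and $n=M$. Whatever the memory, the first part of a cycle has expected length at least $M^{-C}e^{\kappa_0M}$. By Lemma A.5, the expected number of cycles is at least $c\exp[(\kappa_1-e^{-cM})(R-M)]$. Multiplying proves the lower bound.

*Upper bound: clearing the upper corridor.* Put $j=\lceil C_1\ln R\rceil$, with $C_1$ large, and $m=\max(M-j,1)$. Now let each cycle ascend from 0 to $m$ and then continue until 0 or $R$. Every step goes up with probability at least $q$, so the ascent takes no longer in expectation than it does for the baseline. With Lemma A.5, each cycle has expected length at most $C(e^{\kappa_0M}+R^2)$.

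Call a cycle *good* if, at the end of its ascent, at most $j$ stored states lie above $m$. Given any past, one of the next $M+1$ cycles is good with probability at least $1/2$.

This is immediate if $m=1$. Otherwise, the motion from $m$ until 0 or $M$ is a one-push walk by Lemma A.1(b). The probability that any of the $M+1$ cycles reaches $M$ is at most $C(M+1)\gamma_1^j\le1/2$. If none does, they contain at most $M$ writes in total, so some ascent is write-free. At its end, all of $0,\dots,m$ are stored, which leaves fewer than $j$ slots for other states.

*Upper bound: the final climb.* From the end of a good ascent, we prescribe a climb in which writes occur only at first arrivals above $m$. On first arrival at $y\ge m$, count the consecutive states $y,y-1,\dots$ above $m$ that were written during this climb. Let $k_y$ be the smaller of this count and $M$. The top $k_y$ of these states are the newest entries.

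- If $k_y\ge2$ and $y+1$ is unstored, require arrival at $y+1$ before $y-k_y$. This has probability $\phi_{k_y}$ and causes no intermediate write.
- Otherwise, require an immediate upward step. This has probability at least $q$.

The sequence of writes on this event is determined by the initial memory. At most $j$ states are found already stored at first arrival, and they divide the rest into at most $j+1$ runs. The second instruction is thus used at most $3(j+1)$ times. Within a run, $k_y$ increases by one until it equals $M$. By (5), the climb reaches $R$ with probability at least
$$\gamma_1^{R-m}\exp\big(-Cj-CR\gamma_0^M\big).$$

Each group of $M+1$ cycles escapes with at least half this probability. Dividing its expected duration by that probability gives
$$\ln\mathbb E\tau_M\le\kappa_0M+\kappa_1(R-M)+C\ln R+CR\gamma_0^M.$$

*Optimal capacity.* For $M\ge M_1=\lceil c^{-1}\ln R\rceil$, the error in (3) is $O(\ln R)$. As $\kappa_0>\kappa_1$, capacities above a sufficiently large multiple of $\ln R$ are worse than $M_1$. Capacities above $R$ give the same escape time as $M=R$. ∎

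**Generality.** Averaging over several neighbours does not remove the effect.

**Proposition A.7 (Top-$K$ repulsion).** *In the corridor, for each fixed $K$ and all $2\le M\le R$,*
$$\kappa_0M-C\ln R\ \le\ \ln\mathbb E\tau_M\ \le\ \kappa_1R+C\big(M+\ln R+R\gamma_0^M\big).$$

*Proof.* Suppose $y+1,\dots,y+K$ are stored. For each integer $r\le K-1$, the sites within distance $r$ of $y+1$ but not of $y-1$ are all stored. The first ball therefore contains at least as many stored states as the second. At $r=K-1$ it contains at least $K$. Hence $\rho_K(y+1)\ge\rho_K(y-1)$, and the step from $y$ goes up with probability $q$.

A write-free climb from $x\ge1$ to $x+k$ requires the whole interval to be stored. Its probability before a visit to 0 is thus at most $\gamma_0^{k-K}$. The lower-bound proofs of Lemma A.1(d) and Theorem A.2 use $K=1$ only to bound write-free climbs. Substituting this estimate, the probability of reaching $M$ by time $t$ is at most $1/M+tM^C\gamma_0^M$. This proves the lower bound.

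For the upper bound, begin an attempt with $3M$ consecutive upward steps, at probability at least $q^{3M}$. The first $2M$ include at least $M$ writes, which remove all initial entries. Unless the agent has escaped, the memory after $3M$ steps is therefore $y-M+1,\dots,y$ in order, where $y$ is the current state.

Put $K'=\min(K,M)$. The $K'$ nearest distances from $y+1$ are $1,\dots,K'$, while those from $y-1$ are at most $0,\dots,K'-1$. By (2), the step from $y$ goes up with probability $p$. The agent thus reaches $y+1$ before $y-M$ with probability at least $\phi_M$, reproducing the same memory pattern. Continue until the first failure.

An attempt has expected length at most $Re^{CM}$ and succeeds with probability at least $q^{3M}\phi_M^R$, from any state and memory. Now use (5). ∎

### A.4 Rooms of any width

For the room, put
$$p_*=(1-\varepsilon)\mu^{2d-2},\qquad \gamma_*=\frac{\eta p_*}{1-\eta}.$$
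The baseline level rises with probability $\eta p_*$ and, when positive, falls with probability $1-\eta$. Hence $T_{\rm base}\asymp\gamma_*^{-R}$ and $\pi_r\le\gamma_*^{r-1}$.

The argument of Theorem A.2 fails here, because a descending agent can be diverted into many unstored states. We show that these diversions use up gaps that are expensive to create.

**Theorem A.8 (Rooms).** *Assume (1). If $M\ge n$, then (4) holds with $A=A(d,\eta,\varepsilon,\mu)$. For every $M\ge2$,*
$$\mathbb E\tau_M\le R\,\eta^{-3M}p_*^{-R}\le CR\,\eta^{-3M}\,24^{-R}\,T_{\rm base}.$$

*Proof. Small memory.* From any state and memory, consider a straight climb $x_0,x_1,\dots$. Suppose none of $x_{i-1},x_i,x_{i+1}$ was initially stored. On arrival at $x_i$, the first two are stored and the third is not. The agent then goes up whenever that move is proposed and no lateral move is, which has probability $p_*$. There are at most $3M$ other steps, each with upward probability at least $\eta p_*$. Every block of $R$ steps thus escapes with probability at least $\eta^{3M}p_*^R$. Since $p_*/\gamma_*=(1-\eta)/\eta\ge24$, both inequalities follow.

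*The potential.* Now let $M\ge n$. No eviction occurs before escape, so we may identify stored states with visited states. Write $x^-$ and $x^+$ for the states below and above $x$. An *overhang* is a stored state $y$ of positive level with $y^-$ unstored.

Set $\theta=\varepsilon/4$ and $\zeta=1+\theta$. Give a charged agent at $x$ one of three weights.

| Type | Condition | Weight $a$ |
|---|---|---|
| Hanging | $x$ is an overhang | $1-\theta/2$ |
| Buried | $x^-$ and $x^+$ are stored, and $y^+$ is stored for every unstored lateral neighbour $y$ | $1/2$ |
| Free | otherwise | $1$ |

Define
$$\Psi=a\,\zeta^{h(x)}+\sum_{\text{overhangs }y\ne x}\zeta^{h(y)}.$$
For an uncharged agent, let $\Psi$ be the sum of $\zeta^{h(y)}$ over all overhangs.

Consider a step from a charged state $x\in\mathcal U$. Let $\Delta$ be the change in $\Psi$, divided by $\zeta^{h(x)}$. We use two observations.

**(i)** The sum can gain only the term for $x$, and only when the agent is hanging and does not move down. Indeed, the only possible new overhang is the new position, which the sum omits.

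**(ii)** Suppose $x^-$ is stored and no lateral neighbour $y$ has both $y$ and $y^-$ unstored. Then moving down gives $\Delta\le1/(2\zeta)-a$. Indeed, the new position is at level 0, or is buried, or is an old overhang. In the last case its term leaves the sum and pays for the new weight.

We show that $\mathbb E\Delta\le0$ in every case. By (1), we have $\theta\le1/4$ and $(1-\eta)\theta/4\ge3\eta/2$.

*Hanging.* With probability $1-\eta$ the agent moves down, giving $\Delta\le\zeta^{-1}-1+\theta/2\le-\theta/4$. Otherwise (i) gives $\Delta\le\zeta-(1-\theta/2)+1\le3/2$. The mean is nonpositive.

*Buried, with all lateral neighbours stored.* With probability $1-\eta$ the agent moves down, and (ii) gives $\Delta\le-\theta/4$. Otherwise $\Delta\le\zeta-1/2\le1$. The mean is again nonpositive.

*Buried, with an unstored lateral neighbour.* With probability at least $1-\mu\ge2/3$, the agent moves to such a neighbour $y$. This destroys the overhang $y^+$, so $\Delta\le1/2-\zeta\le-1/2$. Otherwise $\Delta\le1$. Thus $\mathbb E\Delta\le-\frac23\cdot\frac12+\frac13=0$.

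*Free.* Let $\nu$ be the probability that no unstored lateral neighbour is proposed. On that event, $\Delta\le\theta$. On its complement the agent moves laterally, and $\Delta\le0$. There are two subcases.

- Some lateral neighbour $y$ has both $y$ and $y^-$ unstored. It is the only unstored lateral candidate with probability $\nu(1-\mu)/\mu\ge2\nu$. The agent then becomes hanging, so $\Delta\le-\theta/2$. Hence $\mathbb E\Delta\le\nu\theta-2\nu\cdot\theta/2=0$.
- There is no such neighbour. With probability $\nu\varepsilon(1-\eta)$, the list contains the downward move but neither the upward move nor an unstored lateral neighbour. By (ii), $\Delta\le-1/2$ on this event. Hence $\mathbb E\Delta\le\nu[\theta-\varepsilon(1-\eta)/2]\le0$.

*Counting charges.* Fix $1\le r<R$ and stop at $\min(\tau,\xi_r)$. A step from an uncharged state can increase $\Psi$ only by charging the agent. This happens through a write at level at most $r$, and adds at most $\zeta^r$. There are at most $n$ such writes, and initially $\Psi=0$. Optional stopping gives
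$$\mathbb E\Psi_{\min(\tau,\xi_r)}\le n\zeta^r.$$
On $\{\tau<\xi_r\}$ the agent escapes while charged, so $\Psi_\tau\ge\zeta^R/2$. Therefore $\Pr[\tau<\xi_r]\le2n\zeta^{r-R}$.

Take $\ell=\lceil\ln(2n^2)/\ln\zeta\rceil$. If $\ell<R$, Lemma A.1(d) with $r=R-\ell$ yields
$$\Pr[\tau\le t]\le\frac1n+t\gamma_*^{R-\ell-1}\le\frac1n+\frac{n^Ct}{T_{\rm base}}.$$
If $\ell\ge R$, then $T_{\rm base}\le n^C$ and the lower bound in (4) is trivial. Together with Lemma A.1(c), this proves (4). ∎
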